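# On the law of the iterated logarithm for self-bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a fixed sample size, a self-bounding function with mean $m_n$ concentrates like a sum of independent variables. We ask whether it also obeys the law of the iterated logarithm as the sample grows. In general it does not: the largest possible almost sure fluctuations are $\sqrt{m_n\log m_n}$, and a configuration function attains them. Monotone submodular functions, on the other hand, satisfy the upper half of the law with the classical constant. Both upper bounds are cases of one maximal inequality, in which the cost of uniformity in time depends on how much the influences of the observations are renewed. The resulting almost sure bound is attained, constant included, throughout the range between these two cases.

**Key words:** self-bounding function, maximal inequality, law of the iterated logarithm, submodular function.

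**AMS Subject Classification:** Primary 60E15, 60F15; Secondary 60C05.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations in a measurable space $\mathcal X$, and let $f\ge0$ be a measurable function on the finite sequences of elements of $\mathcal X$, vanishing on the empty sequence. We study the trajectory of
$$Z_n=f(X_1,\ldots,X_n)$$
around the curve $m_n=\mathbb EZ_n$. For a sequence $x$, we write $x^{(i)}$ for $x$ with its $i$-th term deleted.

**Definition 1.** *Let $a>0$ and $b\ge0$. We call $f$* $(a,b)$-self-bounding *if, for all $n$, all $x\in\mathcal X^n$ and all $i\le n$,*
$$0\le f(x)-f(x^{(i)})\le1\qquad\text{and}\qquad\sum_{i=1}^n\big(f(x)-f(x^{(i)})\big)\le af(x)+b .$$
*We call it* weakly $(a,b)$-self-bounding *if the first condition holds and the second holds with each summand squared.*

For fixed $n$, these notions are due to Boucheron, Lugosi and Massart [1], McDiarmid and Reed [13], and Maurer [12]. We keep the first condition in the weak version too. Examples with $(a,b)=(1,0)$ include configuration functions, that is, sizes of largest subsamples with a given hereditary property. By [12] and Boucheron, Lugosi and Massart [2], a weakly $(a,b)$-self-bounding function satisfies
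$$\mathbb P\{Z_n\ge m_n+t\}\le e^{-t^2/(2v_n+at)},\qquad \mathbb P\{Z_n\le m_n-t\}\le e^{-t^2/(2v_n+t/3)},\tag{1}$$
where $v_n=am_n+b$. See Crowley and Esnaola [5] for recent variants.

For sums of independent variables, bounds like (1) lead to the upper half of the law of the iterated logarithm. Is it then true that, whenever $m_n\to\infty$,
$$\limsup_{n\to\infty}\frac{|Z_n-m_n|}{\sqrt{2am_n\log\log m_n}}\le1\quad\text{almost surely?}\tag{2}$$

We have not found this question in the literature. Since $Z_n-m_n$ need not be a martingale, time-uniform bounds such as those of Howard, Ramdas, McAuliffe and Sekhon [7] do not apply directly. Manole and Ramdas [11] treat convex functionals of the empirical measure by reverse submartingales. They center at the population value, and their law of the iterated logarithm assumes that the bias is negligible. Buraczewski, Iksanov and Kotelnikova [3] prove laws of the iterated and of the single logarithm for sums of independent indicators and for occupancy counts. They normalize by the variance, and the single logarithm arises there when the variance is much smaller than the mean.

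Our answer involves the influence of observation $i$ at time $k$. Let $Z_k^{(i)}$ be the value of $f$ on $(X_1,\ldots,X_k)$ with $X_i$ deleted, so that $Z_k^{(i)}=Z_k$ for $i>k$, and put
$$D_{i,k}=Z_k-Z_k^{(i)}\in[0,1].$$
Definition 1 limits the total influence at each time, but allows it to move from one group of observations to another.

**Definition 2.** *The* turnover *up to time $n$ is*
$$R_n=\mathbb E\sum_{k=1}^n\sum_{i=1}^k\big(D_{i,k}-D_{i,k-1}\big)_+ .$$
*When $m_n\ge1$, we set $K_n=\min\big(R_n/m_n,\sqrt{m_n}\big)$.*

The terms with $i=k$ add up to $Z_n$, so $R_n\ge m_n$ and $K_n\ge1$. Our main inequality says that controlling the whole trajectory costs about as much as controlling $K_n$ of its values.

**Theorem 1.** *Let $f$ be weakly $(a,b)$-self-bounding and let $m_n\ge1$. For every $y\ge0$,*
$$\mathbb P\Big\{\max_{k\le n}|Z_k-m_k|>\sqrt{2v_ny}+10\sqrt{m_n}+(3a+b+1)y\Big\}\le8K_ne^{-y}.$$

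**Corollary 1.** *If moreover $m_n\to\infty$, then almost surely*
$$\limsup_{n\to\infty}\frac{|Z_n-m_n|}{\sqrt{2am_n\log(K_n\log m_n)}}\le1 .$$

This bound is attained for every $a$ and throughout the range of $K_n$.

**Theorem 2.** *Let $a>0$. Let $\kappa:[1,\infty)\to[1,\infty)$ be non-decreasing, with $\kappa(1)=1$ and $\kappa(z)/\sqrt z$ non-increasing. There exist i.i.d. observations and a weakly $(a,0)$-self-bounding function such that $m_n\to\infty$, $R_n=O(m_n\kappa(m_n))$ and, for each choice of sign,*
$$\limsup_{n\to\infty}\frac{\pm(Z_n-m_n)}{\sqrt{2am_n\log(\kappa(m_n)\log m_n)}}=1\quad\text{almost surely.}$$
*For $a\ge1$ the function is $(a,0)$-self-bounding, and for $a=1$ it is a configuration function.*

Together, these results give the following worst-case envelopes for $|Z_n-m_n|$.

| Assumption on $R_n/m_n$ | Exact envelope |
|---|---|
| $O(1)$ | $\sqrt{2am_n\log\log m_n}$ |
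| $O((\log m_n)^\beta)$, $\beta>0$ | $\sqrt{2(1+\beta)am_n\log\log m_n}$ |
| $O(m_n^\beta)$, $0<\beta\le1/2$ | $\sqrt{2\beta am_n\log m_n}$ |
| none | $\sqrt{am_n\log m_n}$ |

In particular, (2) is false in general. The upper bound in the last row needs only (1), monotonicity and a union bound, so the new content of Theorem 1 is the factor $R_n/m_n$. Optimality is meant over the class: we do not claim that turnover determines the fluctuations of each individual function.

Section 2 treats submodular functions and Section 3 proves Theorem 2. Theorem 1 and Corollary 1 are proved in Sections 4 and 5.

## 2 Submodular functions

Let $F$ be a function on the finite subsets of $\mathcal X$ with $F(\emptyset)=0$ and
$$0\le F(B\cup\{x\})-F(B)\le F(A\cup\{x\})-F(A)\le1\qquad\text{for }A\subset B,\ x\in\mathcal X.\tag{3}$$
Put $f(x_1,\ldots,x_n)=F(\{x_1,\ldots,x_n\})$, assumed measurable. Examples are the number of distinct observations, the dimension of the span of random vectors, the rank in any matroid, and the measure of a union of random sets of measure at most one. It is known that $f$ is self-bounding; see Vondrák [15]. It also has the least possible turnover.

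**Lemma 1.** *Under (3), $f$ is $(1,0)$-self-bounding and $R_n=m_n$.*

*Proof.* By (3), $D_{i,k}$ is non-increasing in $k\ge i$. Hence $\sum_iD_{i,n}\le\sum_{i\le n}D_{i,i}=Z_n$, and only the terms $i=k$ contribute to $R_n$. □

Theorem 1 and Corollary 1 therefore give the following, for arbitrary independent observations.

**Corollary 2.** *Under (3), if $m_n\ge1$ and $y\ge0$, then*
$$\mathbb P\Big\{\max_{k\le n}|Z_k-m_k|>\sqrt{2m_ny}+10\sqrt{m_n}+4y\Big\}\le8e^{-y}.$$
*If $m_n\to\infty$, then (2) holds with $a=1$.*

When the elements are selected by independent coin tosses, the term $10\sqrt{m_n}$ can be removed. The upper-tail bound of [1] then holds for the entire path at the cost of a factor $e$.

**Theorem 3.** *Let $F$ satisfy (3) on $\{1,\ldots,n\}$, let $X_1,\ldots,X_n$ be independent Bernoulli variables, and put $A_k=\{i\le k:X_i=1\}$ and $Z_k=F(A_k)$. If $m=m_n>0$, then for all $t>0$,*
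$$\mathbb P\Big\{\max_{k\le n}(Z_k-m_k)\ge t\Big\}\le e^{1+t}\Big(1+\frac tm\Big)^{-(m+t)}\le\exp\Big(1-\frac{t^2}{2(m+t/3)}\Big),$$
$$\mathbb P\Big\{\max_{k\le n}(m_k-Z_k)\ge t\Big\}\le e^{1-t}\Big(1+\frac tm\Big)^{m}\le\exp\Big(1-\frac{t^2}{2(m+2t/3)}\Big).$$

We use Harris' inequality [6]: two functions of $X=(X_1,\ldots,X_n)$ that are monotone in the same direction have non-negative covariance. Chekuri, Vondrák and Zenklusen [4] used this correlation inequality for submodular functions at a fixed time. The stopping argument below is that of Newman and Wright [14].

*Proof.* Let $\mathcal F_k=\sigma(X_1,\ldots,X_k)$ and
$$g_k=\mathbb E[Z_k-Z_{k-1}\mid\mathcal F_{k-1}]=\big(F(A_{k-1}\cup\{k\})-F(A_{k-1})\big)\,\mathbb EX_k .$$
Put $C_k=g_1+\cdots+g_k$ and $M_k=Z_k-C_k$. Each $g_k$ is a non-increasing function of $X$, so $M_n$ is non-decreasing. As $(M_k)$ is a martingale, the variables $V_k=M_n+C_k-m_k$ satisfy
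$$Z_k-m_k=\mathbb E[V_k\mid\mathcal F_k].$$
Moreover $V_0=M_n$, while $V_n=Z_n-m$ and $V_{k-1}-V_k=\mathbb Eg_k-g_k$ are centered non-decreasing functions of $X$.

Fix a sign $\epsilon$, and let $S_j=\epsilon V_{n-j}$ and $S^*=\max_{0\le j\le n}S_j$. For $x\in\mathbb R$, let $\tau$ be the first $j$ with $S_j\ge x$. By Harris' inequality,
$$\mathbb E\big[(S_n-x)\mathbb 1_{S^*\ge x}\big]\ge\sum_{j=1}^n\mathbb E\big[(S_j-S_{j-1})\mathbb 1_{\tau<j}\big]\ge0 .$$
Integrating over $\mathbb R$ against $\lambda^2e^{\lambda x}dx$, with $\lambda>0$, gives $\mathbb E[e^{\lambda S^*}(1+\lambda(S_n-S^*))]\ge0$. Since $e^{1+z}\ge2+z$, it follows that $\mathbb Ee^{\lambda S^*}\le e\,\mathbb Ee^{\lambda S_n}$. Now $\epsilon(Z_k-m_k)\le\mathbb E[S^*\mid\mathcal F_k]$, so Doob's inequality yields
$$\mathbb P\Big\{\max_{k\le n}\epsilon(Z_k-m_k)\ge t\Big\}\le e^{1-\lambda t}\,\mathbb Ee^{\epsilon\lambda M_n}.\tag{4}$$

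The increments of $Z_k$ lie in $[0,1]$. By convexity and successive conditioning,
$$\mathbb E\exp\big(\theta Z_n-(e^\theta-1)C_n\big)\le1\qquad(\theta\in\mathbb R).$$
For $\theta=\lambda$, the integrand is the product of the non-decreasing functions $e^{\lambda M_n}$ and $e^{-(e^\lambda-1-\lambda)C_n}$. For $\theta=\log(1-\lambda)$ with $\lambda<1$, it is the product of the non-increasing functions $e^{-\lambda M_n}$ and $e^{(\theta+\lambda)Z_n}$. The inequalities of Harris and Jensen therefore give
$$\log\mathbb Ee^{\lambda M_n}\le m(e^\lambda-1-\lambda),\qquad\log\mathbb Ee^{-\lambda M_n}\le-m\big(\log(1-\lambda)+\lambda\big).$$
In (4), take $\lambda=\log(1+t/m)$ for $\epsilon=1$ and $\lambda=t/(m+t)$ for $\epsilon=-1$. The simplified bounds follow from the elementary inequalities $(1+x)\log(1+x)-x\ge x^2/(2+2x/3)$ and $x-\log(1+x)\ge x^2/(2+4x/3)$ for $x\ge0$. □

## 3 Staircase functions

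Row sums of an array with independent rows obey a law of the single logarithm; see Hu and Weber [8]. We build a self-bounding function that follows one row for a while, rests, and then follows the next.

*Proof of Theorem 2.* It suffices to treat $a\ge1$. For $a<1$, multiply the example with parameter $1$ by $a$. The result is weakly $(a,0)$-self-bounding, and $Z_n$, $m_n$ and $R_n$ are all multiplied by $a$. Below, $c$ denotes positive constants depending only on $a$.

*The levels.* For integers $s\ge4$, let $k_s\ge1$ be the largest power of two not exceeding $\min(\kappa(2^s),2^{s/2}/s)$. Since $\kappa(2^s)\le2^{s/2}$, considering the two cases of the minimum gives
$$\log(sk_s)\sim\log\big(s\kappa(2^s)\big).\tag{5}$$
List the integers $2^s(1+i/k_s)$, for $s\ge4$ and $0\le i<k_s$, as $r_1<r_2<\cdots$, and put $r_0=0$. For $j\ge2$, define $s=s(j)$ by $2^s\le r_{j-1}<2^{s+1}$. Exactly $k_s$ indices $j$ have $s(j)=s$, and they satisfy
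$$r_j\le2^{s+1},\qquad r_j-r_{j-1}\ge s2^{s/2}.$$

*The function.* Let $q=20\lceil a\rceil$ and $X_i=(\omega_{i,j})_{j\ge1}$, where all the $\omega_{i,j}$ are independent and $\omega_{i,j}$ is Bernoulli with parameter $q^{-j}$. Write $N_j(n)=\sum_{i\le n}\omega_{i,j}$ and $h_j=\lfloor(a-1)r_{j-1}\rfloor$. Define
$$Z_n=\max_{j\ge1}\varphi_j(N_j(n)),\qquad\varphi_j(N)=\min\big\{r_j,\ \max(\lceil N/a\rceil,\,N-h_j)\big\}.$$
Each $\varphi_j$ vanishes at $0$ and has increments in $\{0,1\}$. Thus $\varphi_j(N)\le N$ and $D_{i,n}\in\{0,1\}$.

Let $P_n=\{i:D_{i,n}=1\}$, and let $j$ attain the maximum. If $i\in P_n$, then $\omega_{i,j}=1$ and $\varphi_j(N_j(n)-1)<\varphi_j(N_j(n))$, which forces $\varphi_j(N_j(n))\ge N_j(n)/a$. Hence $|P_n|\le aZ_n$, and the function is $(a,0)$-self-bounding. For $a=1$, $Z_n$ is the size of the largest subsample which, for some $j$, has at most $r_j$ points, all with $j$-th coordinate $1$. This is a configuration function.

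If $N-h_j\le r_{j-1}$, then $N\le ar_{j-1}$ and $\varphi_j(N)\le r_{j-1}$. Otherwise $N>ar_{j-1}$, so $N/a\le N-h_j$ and $\varphi_j(N)=\min(r_j,N-h_j)$.

For $j\ge2$, let $T_j=2\lceil a\rceil r_jq^j$ and
$$Q_j=\sum_{l>j}N_l(T_j),\qquad G_j=\{N_j(T_j)\ge r_j+h_j,\ Q_j\le r_{j-1}\}.$$
We have $\mathbb EN_j(T_j)\ge2(r_j+h_j)$ and $\mathbb EQ_j\le r_{j-1}/2$. Chernoff's bounds give $\mathbb P(G_j^c)\le2e^{-cr_j}$. On $G_j$, up to time $T_j$, every term of the maximum other than the $j$-th is at most $r_{j-1}$. Consequently, on $G_j$,
$$k\le T_j,\ \ r_{j-1}<N_j(k)-h_j\le r_j\quad\Longrightarrow\quad Z_k=N_j(k)-h_j,\ \ P_k=\{i\le k:\omega_{i,j}=1\}.\tag{6}$$
Also $Z_{T_j}=r_j$ on $G_j$, so $m_n\to\infty$.

*The turnover.* Since $Z_k^{(i)}\ge Z_{k-1}^{(i)}$, we have $D_{i,k}-D_{i,k-1}\le Z_k-Z_{k-1}$. Thus $P_k\setminus P_{k-1}$ is empty unless $Z$ jumps at time $k$. Let $\rho_j$ be the sum of $|P_k\setminus P_{k-1}|$ over the jumps to values in $(r_{j-1},r_j]$. We always have $\rho_j\le ar_j^2$. On $G_j$, these jumps all occur in the interval of times described in (6). The sets $P_k$ increase on that interval, so $\rho_j\le r_j+h_j\le ar_j$. As $\sum_jr_j^2\,\mathbb P(G_j^c)<\infty$,
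$$R_n\le a\,\mathbb E\sum_{j\ge2}r_j\mathbb 1_{r_{j-1}<Z_n}+O(1).$$
For $z\ge1$ and $m_n\ge1$,
$$\sum_{j\ge2}r_j\mathbb 1_{r_{j-1}<z}\le\sum_{s\ge4:\,2^s<z}k_s2^{s+1}\le4z\kappa(z)\le4\kappa(m_n)\Big(z+\frac{z^2}{m_n}\Big).$$
The Efron–Stein inequality gives $\mathbb EZ_n^2\le m_n^2+am_n$. Hence $R_n=O(m_n\kappa(m_n))$, and Corollary 1 shows that both upper limits in the theorem are at most $1$.

*The fluctuations.* With $s=s(j)$, put
$$z_j=r_{j-1}+\lfloor s2^{s/2-1}\rfloor,\qquad n_j=(h_j+z_j)q^j\le T_j,\qquad Y_j=N_j(n_j)-h_j .$$
The $Y_j$ are independent shifted binomial variables, with means $z_j\sim r_{j-1}$ and variances $\sigma_j^2\sim az_j$. By (6) and Bernstein's inequality,
$$\mathbb P\{Z_{n_j}\ne Y_j\}\le4e^{-cs^2}.$$
This is summable in $j$, because $k_s\le2^{s/2}$. Furthermore, $|Z_{n_j}-Y_j|\le r_j+Q_j+|Y_j|$, and the right-hand side has $L^2$ norm $O(2^s)$. By the Cauchy–Schwarz inequality, $m_{n_j}-z_j\to0$. Thus, almost surely,
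$$Z_{n_j}-m_{n_j}=Y_j-z_j+o(1).$$

Kolmogorov's lower bound [10, Lemma 8.1] states that a sum of independent centered variables bounded by one, with total variance $\sigma^2$, exceeds $u\sigma$ with probability at least $e^{-(1+o(1))u^2/2}$ as $u\to\infty$ and $u/\sigma\to0$. So for $\varepsilon\in(0,1)$, either sign, and all large $j$,
$$\mathbb P\Big\{\pm(Y_j-z_j)\ge\sigma_j\sqrt{2(1-\varepsilon)\log(sk_s)}\Big\}\ge\frac1{sk_s}.$$
These events are independent, and their probabilities have infinite sum since $\sum_s1/s=\infty$. Almost surely, infinitely many of them occur. Finally, $\sigma_j^2\sim am_{n_j}$, and (5) gives $\log(sk_s)\sim\log(\kappa(m_{n_j})\log m_{n_j})$. Let $\varepsilon\to0$. □

For $a=1$, attach independent uniform labels to the observations to make them distinct. Let $\mathcal C$ be the class of sets which, for some $j$, consist of at most $r_j$ points with $j$-th coordinate $1$. Then $Z_n$ equals $\sup_{C\in\mathcal C}\sum_{i\le n}\mathbb 1_C(X_i)$, and it also equals the VC dimension of the trace of $\mathcal C$ on the sample. So (2) can fail for both of these standard self-bounding quantities.

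The failure is not due to the slow growth of $m_n$. Let each $X_i$ be a sequence of independent symmetric signs, let $S_j(n)$ be the sum of the $j$-th coordinates of $X_1,\ldots,X_n$, and set
$$Z_n=\frac n2+\frac12\max_{j\ge1}\Big(\min\big\{S_j(n),\,j^2-|n-j^3|\big\}\Big)_+ .$$
A deletion changes the maximum by at most one and $Z_n\ge n/2$, so this function is $(2,0)$-self-bounding. At $n=j^3$ we have $m_n=n/2+O(\sqrt n)$. By the argument above, $S_j(j^3)\ge\sqrt{j^3\log j}$ infinitely often. Hence $\limsup_n(Z_n-m_n)/\sqrt{n\log n}>0$ almost surely.

## 4 Proofs

We first record the fixed-time inequalities in the form we need. Let $X=(X_1,\ldots,X_n)$. Say that a bounded measurable function $Y\ge0$ of $X$ belongs to $\mathcal W(a,b)$ if there are measurable functions $Y^{(i)}$ of $X^{(i)}$ with
$$0\le Y-Y^{(i)}\le1,\qquad\sum_{i=1}^n\big(Y-Y^{(i)}\big)^2\le aY+b .$$

**Theorem 4** ([12]; [2, Theorem 1]). *Let $Y\in\mathcal W(a,b)$ and $w=a\mathbb EY+b$. For $t>0$,*
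$$\mathbb P\{Y\ge\mathbb EY+t\}\le e^{-t^2/(2w+at)},\qquad\mathbb P\{Y\le\mathbb EY-t\}\le e^{-t^2/(2w+t/3)}.$$
*In particular, each of the events $\{Y>\mathbb EY+\sqrt{2wy}+ay\}$ and $\{Y<\mathbb EY-\sqrt{2wy}-y/3\}$ has probability at most $e^{-y}$.*

We shall apply this to the extremes of the path over blocks of time. Their expectations are controlled by
$$L_n=\mathbb E\sum_{k=1}^n\sum_{i=1}^k|D_{i,k}-D_{i,k-1}| .$$
Each sequence $k\mapsto D_{i,k}$ starts at zero and stays non-negative, so $L_n\le2R_n$. The following maximal analogue of the Efron–Stein inequality is the central step.

**Lemma 2.** *For $0\le k_0\le k_1$ and either sign,*
$$\mathbb E\max_{k_0\le k\le k_1}\pm(Z_k-m_k)\le2\pi\sqrt{L_{k_1}-L_{k_0}} .$$

Its proof occupies Section 5. One more difficulty is that $\mathcal W(a,b)$ is stable under maxima but not under minima. A smoothed minimum, however, requires only slightly larger parameters.

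**Lemma 3.** *Let $W_1,\ldots,W_N\in\mathcal W(a,b)$. Then $\max_kW_k\in\mathcal W(a,b)$. For $\beta>0$ and $\gamma=(e^\beta-1)/\beta$, the variable*
$$S=-\frac1\beta\log\Big(\frac1N\sum_ke^{-\beta W_k}\Big)$$
*belongs to $\mathcal W(\gamma^2a,\gamma^2b)$, and*
$$\min_kW_k\le S\le\min_kW_k+\frac{\log N}\beta,\qquad S\le\frac1N\sum_kW_k .$$

*Proof.* Write $\Delta_{i,k}=W_k-W_k^{(i)}$. If $k^*$ maximizes $W_k$, then $0\le\max_kW_k-\max_kW_k^{(i)}\le\Delta_{i,k^*}$. This proves the first claim.

Define $S^{(i)}$ from the $W_k^{(i)}$ by the same formula as $S$. The weights $\theta_k=N^{-1}e^{\beta(S-W_k)}$ sum to one, and
$$S-S^{(i)}=\frac1\beta\log\sum_k\theta_ke^{\beta\Delta_{i,k}}\in[0,1].$$
As $e^{\beta x}\le1+\gamma\beta x$ on $[0,1]$, this difference is at most $\gamma\sum_k\theta_k\Delta_{i,k}$. By Jensen's inequality,
$$\sum_i\big(S-S^{(i)}\big)^2\le\gamma^2\sum_k\theta_k(aW_k+b)\le\gamma^2(aS+b).$$
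The last step uses $\beta(S-\sum_k\theta_kW_k)=\sum_k\theta_k\log(N\theta_k)\ge0$. The comparisons with the minimum are immediate, and the comparison with the average is Jensen's inequality. □

*Proof of Theorem 1.* Write $m=m_n$ and $v=v_n$. Group the times $0,\ldots,n$ by the value of $\lfloor m_k/\sqrt m\rfloor$, and let $\Gamma$ consist of the first and last time of each group. Then $|\Gamma|\le4\sqrt m$. Since $Z_k$ and $m_k$ are non-decreasing,
$$\max_{k\le n}|Z_k-m_k|\le\max_{k\in\Gamma}|Z_k-m_k|+\sqrt m .\tag{7}$$
Next, split $\Gamma$ into blocks by the value of $\lfloor L_k/m\rfloor$. The number of non-empty blocks is at most $\min(4\sqrt m,\,1+2R_n/m)\le4K_n$.

Fix a block $B$, and put $W_k=Z_k-m_k+m$ for $k\in B$. These variables have mean $m$, and they belong to $\mathcal W(a,b)$ because $m\ge m_k$. Lemma 2 gives
$$\mathbb E\max_{k\in B}W_k\le m+2\pi\sqrt m,\qquad\mathbb E\min_{k\in B}W_k\ge m-2\pi\sqrt m .$$
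Apply Theorem 4 to $\max_{k\in B}W_k$. With probability at least $1-e^{-y}$,
$$\begin{aligned}\max_{k\in B}(Z_k-m_k)&\le2\pi\sqrt m+\sqrt{2vy+4\pi a\sqrt m\,y}+ay\\&\le\sqrt{2vy}+(2\pi+2)\sqrt m+(1+\pi/2)ay .\end{aligned}$$

For the minimum, use Lemma 3 with $\beta=m^{-1/4}\le1$. Then
$$\gamma\le1+\beta,\qquad\frac{\log|B|}\beta\le2m^{1/4}\log(2m^{1/4})\le\frac32\sqrt m,\qquad m-2\pi\sqrt m\le\mathbb ES\le m .$$
Apply Theorem 4 to $S$. With probability at least $1-e^{-y}$,
$$\begin{aligned}\max_{k\in B}(m_k-Z_k)&\le(2\pi+3/2)\sqrt m+(1+\beta)\sqrt{2vy}+y/3\\&\le\sqrt{2vy}+(2\pi+2)\sqrt m+(a+b+1/3)y,\end{aligned}$$
where we used $\beta\sqrt{2vy}\le\sqrt m/2+vy/m$ and $v/m\le a+b$. A union bound over the blocks, together with (7) and $2\pi+3<10$, completes the proof. □

*Proof of Corollary 1.* Fix $\varepsilon\in(0,1)$. For integers $j\ge1$ and $l\ge0$, consider the finite set
$$I_{j,l}=\{n:(1+\varepsilon)^j\le m_n<(1+\varepsilon)^{j+1},\ e^l\le K_n<e^{l+1}\}.$$
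If it is non-empty, apply Theorem 1 at its largest element $n^*$, with $y=(1+\varepsilon)(l+\log j)$. The exceptional probability is at most $8e^{1-\varepsilon l}j^{-1-\varepsilon}$, which is summable over $(j,l)$. Almost surely, only finitely many exceptional events occur.

For $n\in I_{j,l}$ we have $m_{n^*}\le(1+\varepsilon)m_n$ and, as $n\to\infty$,
$$y\le(1+\varepsilon+o(1))\log(K_n\log m_n)=O(\log m_n).$$
The terms $10\sqrt{m_{n^*}}$ and $(3a+b+1)y$ are therefore negligible, and the upper limit is at most $1+\varepsilon$. □

## 5 Proof of Lemma 2

Lemma 4 replaces the nonlinear process by a linear one whose coefficients are the influences. Lemma 5 bounds the maximum of the linear process by the distance that its coefficients travel. The first step adapts to general product spaces the interpolation with biased signs that Ivanisvili, van Handel and Volberg [9] introduced on the discrete cube.

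**Lemma 4.** *Let $U_0,\ldots,U_N$ be bounded measurable functions of $X=(X_1,\ldots,X_n)$, and let $U_k^{(i)}$ be bounded measurable functions of $X^{(i)}$. Under $\mathbb E_u$, let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with parameter $u$, independent of $X$. Then*
$$\mathbb E\max_k(U_k-\mathbb EU_k)\le\int_0^1\mathbb E_u\Big[\max_k\sum_{i=1}^n(u-\xi_i)\big(U_k-U_k^{(i)}\big)\Big]\frac{du}{u(1-u)} .$$

*Proof.* Let $J(x)$ be the smallest index maximizing $U_k(x)-\mathbb EU_k$. Let $X'$ be a copy of $X$ independent of $(X,\xi)$, and form $X^\xi$ from $X$ by replacing $X_i$ with $X_i'$ whenever $\xi_i=1$. The function
$$H(u)=\mathbb E_u\big[U_{J(X^\xi)}(X)\big]$$
is a polynomial, and the left-hand side of the lemma equals $H(0)-H(1)$. Differentiating the law of $\xi$ gives
$$-H'(u)=\frac1{u(1-u)}\sum_{i=1}^n\mathbb E_u\big[(u-\xi_i)U_{J(X^\xi)}(X)\big].$$
The pair $(X^{(i)},X^\xi)$ has the same conditional law given $\xi_i=0$ as given $\xi_i=1$, because $X_i$ and $X_i'$ may be exchanged. Hence
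$$\mathbb E_u\big[(u-\xi_i)U^{(i)}_{J(X^\xi)}(X^{(i)})\big]=0 .$$
Subtract these terms from the formula for $-H'(u)$, bound the value at the index $J(X^\xi)$ by the maximum over $k$, and integrate. □

**Lemma 5.** *Let $\zeta_1,\ldots,\zeta_n$ be i.i.d. centered variables with variance $\sigma^2$, and let $d_{i,k}\in[0,1]$ be constants. Then*
$$\mathbb E\max_{0\le k\le N}\sum_{i=1}^n\zeta_id_{i,k}\le2\sigma\sqrt\ell,\qquad\text{where }\ \ell=\sum_{i=1}^n\sum_{k=1}^N|d_{i,k}-d_{i,k-1}| .$$

*Proof.* Write $d_{i,k}=\int_0^1\mathbb 1_{d_{i,k}>t}\,dt$. The quantity $\ell$ is the integral over $t$ of the corresponding quantities for these indicator arrays. By convexity of the maximum and concavity of the square root, we may assume that $d_{i,k}\in\{0,1\}$.

Subtracting the centered variable $\sum_i\zeta_id_{i,0}$ does not change the expectation. The process becomes $\sum_i\epsilon_i\zeta_i\mathbb 1_{k\in E_i}$, where $E_i=\{k:d_{i,k}\ne d_{i,0}\}$ and $\epsilon_i=1-2d_{i,0}$. Split each $E_i$ into maximal intervals of integers. Counting intervals separately for different $i$, there are $\nu\le\ell$ of them.

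Give each interval $I$ of $E_i$ its own independent copy $\eta_I$ of $\epsilon_i\zeta_i$. This cannot decrease the expected maximum. To see it, make the replacement for one $i$ at a time, conditionally on the contribution $y_k$ of all the other indices. If $E_i$ is non-empty, let $k^*$ maximize $y_k$ over $E_i$, and let $I^*$ be the interval containing it. Before the replacement, the maximum equals
$$\max\Big(\max_{k\notin E_i}y_k,\ y_{k^*}+\epsilon_i\zeta_i\Big).$$
After it, the maximum is at least the same expression with $\eta_{I^*}$ in place of $\epsilon_i\zeta_i$, and this has the same conditional law.

The new process is
$$\sum_I\eta_I\mathbb 1_{k\in I}=\sum_{I:\,\min I\le k}\eta_I+\sum_{I:\,\max I<k}(-\eta_I).$$
Order the intervals by their left endpoints in the first sum and by their right endpoints in the second. Each sum is then a value of a walk $S_0=0,S_1,\ldots,S_\nu$ with independent centered steps of variance $\sigma^2$.

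For such a walk, $T_j=\max_{l\le j}S_l-S_j$ satisfies $T_j=(T_{j-1}-(S_j-S_{j-1}))_+$. Hence $\mathbb ET_j^2\le\mathbb ET_{j-1}^2+\sigma^2$, and
$$\mathbb E\max_{l\le\nu}S_l=\mathbb ET_\nu\le\sigma\sqrt\nu .$$
Adding the bounds for the two walks proves the lemma. □

*Proof of Lemma 2.* Apply Lemma 4 with $n=k_1$ to the functions $\pm Z_k$ and $\pm Z_k^{(i)}$, for $k_0\le k\le k_1$. Conditionally on $X$, apply Lemma 5 with coefficients $D_{i,k}$ and multipliers $\zeta_i=\pm(u-\xi_i)$, whose variance is $u(1-u)$. The resulting length $\ell$ has expectation $L_{k_1}-L_{k_0}$. By Jensen's inequality,
$$\mathbb E\max_{k_0\le k\le k_1}\pm(Z_k-m_k)\le2\sqrt{L_{k_1}-L_{k_0}}\int_0^1\frac{du}{\sqrt{u(1-u)}}=2\pi\sqrt{L_{k_1}-L_{k_0}} .\qquad\square$$
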